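\documentclass[preprint,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\J}{\mathcal{J}}

\begin{document}
\begin{frontmatter}
\title{Compressive Sampling of Arbitrary Polynomial Chaos Expansions: Order-Independent Coherence via a Nonlinear Carleson Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Recovery guarantees for sparse Polynomial Chaos (PC) expansions are governed by the {\it coherence} of the sampling scheme, which the coherence-optimal sampling of Hampton and Doostan minimizes. The minimum was known to be bounded independently of the polynomial order only for classical or sufficiently regular input densities. We prove that the orthonormal polynomials of every input distribution $\nu$ on $[-1,1]$ satisfy
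\[
\int\sup_{k\ge0}\psi_k^2\,d\nu\le 3+C\,H(\nu),
\]
where $C$ is absolute and $H(\nu)$ is the relative entropy of the Chebyshev distribution with respect to $\nu$. No smoothness is assumed, singular components are allowed, and the dependence on $H$ is optimal up to a logarithm. In fixed dimension, $O(s\log P)$ coherence-optimal samples therefore recover an expansion with $s$ of $P$ terms active, for all independent inputs of finite entropy. For one such input, stable recovery takes polylogarithmically many coherence-optimal samples, whereas standard, Chebyshev and Christoffel sampling need nearly $P$. The main step is an endpoint jump inequality for the nonlinear Fourier transform, which we prove directly.
\end{abstract}
\end{frontmatter}

\section{Introduction}
\label{sec:intro}

A central task in uncertainty quantification is to approximate a Quantity of Interest $u(\bm\Xi)$, which depends on random inputs $\bm\Xi=(\Xi_1,\dots,\Xi_d)$, from few runs of an expensive solver. A Polynomial Chaos (PC) expansion takes the form
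\begin{align*}
u(\bm\Xi)\approx\sum_{k=1}^P c_k\psi_k(\bm\Xi),
\end{align*}
where the polynomials $\psi_k$ are orthonormal for the distribution $\nu$ of the inputs. In applications $\nu$ is often a histogram, a mixture, or some other estimate from data, and the basis is built for that distribution~\cite{SG,ON}.

Given samples $\bm\xi^{(1)},\dots,\bm\xi^{(N)}$, let $\bm u(i):=u(\bm\xi^{(i)})$ and $\bm\Psi(i,k):=\psi_k(\bm\xi^{(i)})$. When only $s\ll P$ coefficients matter, they may be sought through
\begin{align}
\label{eqn:bp}
\mathop{\arg\min}_{\bm c}\|\bm c\|_1\quad\mbox{subject to}\quad\|\bm W\bm u-\bm W\bm\Psi\bm c\|_2\le\eta\sqrt N,
\end{align}
with a diagonal weight matrix $\bm W$ and a tolerance $\eta$. A number of samples of order $\mu s\log P$ suffices, where $\mu$ is the coherence~\cite{CP}. Hampton and Doostan~\cite{HD} introduced the sampling distribution that minimizes $\mu$ for an arbitrary basis; see also~\cite{KW}. The minimum is
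\begin{align}
\label{eqn:mustar}
\mu_\star:=\int\max_{k=1:P}\psi_k^2\,d\nu .
\end{align}
They bounded the coherence for Legendre and Hermite polynomials and proposed their scheme for general bases. Optimality alone gives only $\mu_\star\le P$. Whether the scheme saves any samples for a general input distribution depends on the size of (\ref{eqn:mustar}).

\subsection{Contributions of This Work}
\label{subsec:contrib}

We make three contributions.

First, we show that $\mu_\star$ is bounded independently of the order for every input distribution in the Szeg\H{o} class, with a nearly sharp dependence on the distribution. The earlier order-independent guarantees, due to Rauhut and Ward~\cite{RW} and to Jakeman, Narayan and Zhou~\cite{JNZ}, cover Jacobi weights and weights satisfying a Dini--Lipschitz condition. Later results for general bases are stated in terms of (\ref{eqn:mustar})~\cite{ACDM}, or assume that $\sup_k|\psi_k|$ is square integrable~\cite{MNPSU}. The proofs in~\cite{RW,JNZ} use pointwise bounds on $\psi_k$, and such bounds are false in our setting. Steklov conjectured them for densities bounded away from zero, Rakhmanov~\cite{Rakhmanov} disproved this, and on the unit circle the growth can come arbitrarily close to $\sqrt k$~\cite{ADT}. Our result says that the polynomials nevertheless have a single square-integrable envelope.

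Second, we show that the usual alternatives to coherence-optimal sampling do not share this property. For a fixed distribution in the Szeg\H{o} class they require almost $P$ samples for stable recovery, whatever reconstruction method is used, while coherence-optimal sampling requires a power of $\log P$.

Third, we prove an $L^2$ bound on the number of jumps of the transfer matrices of orthogonal polynomials. This is a quantitative form of the nonlinear Carleson conjecture of Muscalu, Tao and Thiele, who proved a Cantor group model of it~\cite{MTT}. Christ and Kiselev~\cite{CK} treated potentials in $L^r$ with $r<2$, and the variation-norm Carleson theorem for ordinary Fourier series is due to~\cite{OSTTW}. Almost everywhere convergence for Dirac systems is the subject of~\cite{Poltoratski}, and quantitative versions of the conjecture were proposed in~\cite{Denisov}. We claim no priority for almost everywhere statements. They do not bound (\ref{eqn:mustar}), which can be dominated by sets of very small or zero Lebesgue measure. The Rademacher--Menshov inequality does bound it, but with a factor $\log^2P$ per variable.

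Our proof borrows the language of tiles from time-frequency analysis~\cite{Fefferman,LT} and the counting of jumps from martingale theory; see~\cite{JSW}. Lemma~\ref{lem:identity} is a form of the entropy identity of Bessonov and Denisov~\cite{BD}.

Section~\ref{sec:problem} states the problem and Section~\ref{sec:background} collects the background. Section~\ref{sec:sampling} contains the theorems, Section~\ref{sec:examples} gives examples, and Section~\ref{sec:proofs} and Appendix A contain the proofs.

\section{Problem Statement and Solution Approach}
\label{sec:problem}

We take the inputs $\Xi_i$ to be independent, each with a distribution $\nu_i$ on $[-1,1]$ of infinite support. For one such distribution $\nu$, the orthonormal polynomials $\psi_0=1,\psi_1,\dots$ satisfy
\begin{align}
\label{eqn:recurrence}
\xi\psi_k=a_{k+1}\psi_{k+1}+b_k\psi_k+a_k\psi_{k-1},
\end{align}
with $a_0=0$ and $a_k>0$ for $k\ge1$. The basis of total order $p\ge1$ consists of the $P=\binom{p+d}{d}$ products $\prod_i\psi_{k_i}(\xi_i)$ with $\|\bm k\|_1\le p$, where the $i$th factor is orthonormal for $\nu_i$.

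\subsection{Input Distributions of Finite Entropy}

Let $f$ be the density of the absolutely continuous part of $\nu$, and let $f_0(\xi):=1/(\pi\sqrt{1-\xi^2})$ be the Chebyshev density. We define
\begin{align*}
H(\nu):=\int_{-1}^1f_0\log\frac{f_0}{f}\,d\xi\in[0,\infty].
\end{align*}
The distributions with $H(\nu)<\infty$ form the {\it Szeg\H{o} class}. For distributions outside this class we use the finite quantity
\begin{align*}
H_p(\nu):=\log4+2\sum_{k=1}^{2p+1}\log\frac1{2a_k}.
\end{align*}

\noindent{\bf Notation:} The letter $C$ denotes an absolute constant that may change between occurrences. We write $\mathbb D$ for the open unit disk and $\mathbb T$ for the unit circle. Arc length on $\mathbb T$, normalized to total mass one, is denoted by $|I|$ for an arc $I$ and by $|d\zeta|$ in integrals. For a finite set, $|\cdot|$ is its cardinality.

\section{Definitions and Background}
\label{sec:background}

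\subsection{Sampling and Coherence Definitions}

Let $B:=\max_{k=1:P}|\psi_k|$. We draw independent samples from $h\,d\nu$, where $h>0$ and $\int h\,d\nu=1$, and set $\bm W(i,i):=h(\bm\xi^{(i)})^{-1/2}$. The functions $\psi_k/\sqrt h$ are then orthonormal for the sampling distribution. The coherence is
\begin{align*}
\mu:=\operatorname*{ess\,sup}B^2/h .
\end{align*}
Integrating $B^2\le\mu h$ gives $\mu\ge\mu_\star$.

\subsection{Convergence Theorems}

\begin{thm}[\cite{CP}]
\label{thm:CP}
Let $\bm u=\bm\Psi\bm c$ for a fixed $\bm c$ with at most $s$ non-zero entries, and let $\beta>0$. If $N\ge C(1+\beta)\mu s\log P$, then with probability at least $1-5/P-e^{-\beta}$, $\bm c$ is the unique solution of (\ref{eqn:bp}) with $\eta=0$.
\end{thm}

\begin{thm}[{\cite[Section 12.5]{FR}}]
\label{thm:FR}
If $N\ge C\mu s\log^4P$, then the following holds with probability at least $1-P^{-\log^3P}$. Whenever a vector $\bm c$ with at most $s$ non-zero entries is feasible for (\ref{eqn:bp}), every solution $\hat{\bm c}$ satisfies $\|\hat{\bm c}-\bm c\|_2\le C\eta$.
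\end{thm}

\subsection{Polynomials on the Unit Circle}
\label{subsec:circle}

The facts in this subsection are classical~\cite[Sections 1.5, 2.3 and 13.1]{Simon}. Let $\sigma$ be a probability measure on $\mathbb T$ with infinite support and orthonormal polynomials $\varphi_k$. Put $\varphi_k^*(z):=z^k\overline{\varphi_k(1/\bar z)}$, so that $|\varphi_k^*|=|\varphi_k|$ on $\mathbb T$. There are {\it Verblunsky coefficients} $\alpha_k\in\mathbb D$ such that, for $k\le l$,
\begin{align}
\label{eqn:szego}
(-\varphi_l,\varphi_l^*)=(-\varphi_k,\varphi_k^*)\,T_{k,l},\qquad T_{k,l}(z):=ZG_{\alpha_k}\cdots ZG_{\alpha_{l-1}},
\end{align}
where
\begin{align*}
Z:=\begin{pmatrix}z&0\\0&1\end{pmatrix},\qquad G_\alpha:=\frac1{\sqrt{1-|\alpha|^2}}\begin{pmatrix}1&\alpha\\\bar\alpha&1\end{pmatrix}.
\end{align*}
Up to normalization, $T_{k,l}$ is the nonlinear Fourier transform of $\alpha_k,\dots,\alpha_{l-1}$. The leading coefficient of $\varphi_n$ is $e^{\E_n/2}$, where
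\begin{align*}
\E_n:=\sum_{k<n}\log\frac1{1-|\alpha_k|^2}.
\end{align*}

Given $\nu$ on $[-1,1]$, let $\sigma$ be the conjugation-invariant measure under which $\operatorname{Re}\zeta$ has distribution $\nu$. Then the $\alpha_k$ are real, and Szeg\H{o}'s theorem states that $\E_\infty=H(\nu)$. Moreover, for $k\ge1$ and $\zeta\in\mathbb T$,
\begin{align}
\label{eqn:map}
\psi_k(\operatorname{Re}\zeta)=\frac{\varphi_{2k}(\zeta)+\varphi^*_{2k}(\zeta)}{\zeta^k\sqrt{2(1-\alpha_{2k-1})}}=\frac{\zeta\varphi_{2k-1}(\zeta)+\varphi^*_{2k-1}(\zeta)}{\zeta^k\sqrt{2(1+\alpha_{2k-1})}}.
\end{align}
One of $1\pm\alpha_{2k-1}$ is at least $1$, so
\begin{align}
\label{eqn:compare}
\psi_k^2(\operatorname{Re}\zeta)\le2\max\{|\varphi_{2k-1}(\zeta)|^2,|\varphi_{2k}(\zeta)|^2\}.
\end{align}
The coefficient of $\zeta^k$ on the left of (\ref{eqn:map}) is $\prod_{i\le k}(2a_i)^{-1}$, and on the right it is at least $\frac12e^{\E_{2k-1}/2}$. Hence
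\begin{align}
\label{eqn:leading}
\E_{2k-1}\le\log4+2\sum_{i=1}^k\log\frac1{2a_i}.
\end{align}

\section{Sampling Methods}
\label{sec:sampling}

We first consider three schemes that do not use the envelope $B$, and then coherence-optimal sampling.

\subsection{Standard, Chebyshev and Christoffel Sampling}

\subsubsection{Methods}

Let $d=1$. Standard sampling draws from $\nu$. Chebyshev sampling draws from $f_0$, as in~\cite{RW,HD,JNZ}. Christoffel sampling draws from $P^{-1}\sum_{k\le p}\psi_k^2\,d\nu$.

\subsubsection{Theorem}

\begin{thm}
\label{thm:separation}
There is a distribution $\nu$ with $H(\nu)<\infty$ such that the following holds for infinitely many $p$. There are a non-zero $u\in L^2(\nu)$ and a PC expansion $v$, of order at most $p$ and with at most $C\log^3p$ terms, such that
\begin{enumerate}
\item $\|u-v\|_{L^2(\nu)}\le p^{-1}\|u\|_{L^2(\nu)}$;
\item under standard, Chebyshev or Christoffel sampling, all $N$ observed values of $u$ are zero with probability at least $1-CN\log^4(p)/p$.
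\end{enumerate}
\end{thm}

On this event no method distinguishes $u$ from $-u$. Each of the three schemes thus needs at least a constant multiple of $p/\log^4p$ samples to approximate such functions.

\subsection{Coherence-optimal Sampling}

\subsubsection{Method}

Following~\cite{HD}, we take $h=B^2/\mu_\star$, for which $\mu=\mu_\star$.

\subsubsection{Theorems}

The next theorem is our main result.

\begin{thm}
\label{thm:main}
For every distribution $\nu$ on $[-1,1]$ with infinite support,
\begin{align}
\label{eqn:main}
\int\sup_{k\ge0}\psi_k^2\,d\nu\le3+C\,H(\nu),\qquad\int\max_{k\le p}\psi_k^2\,d\nu\le3+C\,H_p(\nu).
\end{align}
\end{thm}

In the Szeg\H{o} class, the one distribution proportional to $\sup_k\psi_k^2\,d\nu$ therefore serves all orders, as the Chebyshev distribution does for Legendre polynomials. In several variables we obtain the following.

\begin{thm}
\label{thm:recovery}
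Suppose that $H(\nu_i)\le H$ for $i=1:d$. Then
\begin{align*}
\mu_\star\le\bar\mu:=\min\left\{(3+CH)^d,\ (32e^H)^p\right\}.
\end{align*}
Consequently, $N\ge C(1+\beta)\bar\mu s\log P$ coherence-optimal samples recover any fixed expansion with $s$ terms exactly, with probability at least $1-5/P-e^{-\beta}$.
\end{thm}

This has the form of the Legendre bound $3^{\min(d,p)}$ of~\cite{HD}. The linear growth in $H$ in (\ref{eqn:main}) can be improved by at most a logarithm.

\begin{thm}
\label{thm:sharp}
For every integer $q\ge1$ there is a distribution $\nu$ on $[-1,1]$ with $H(\nu)\le\log4+2q\log(8q)$ and $\int\max_{k<q}\psi_k^2\,d\nu\ge q/2$.
\end{thm}

Theorem~\ref{thm:main} is a consequence of a result on the circle. For $\zeta\in\mathbb T$ and $k\le l$, let
\begin{align*}
D_\zeta(k,l)=D_\zeta(l,k):=\log\|T_{k,l}(\zeta)\|,
\end{align*}
with the spectral norm. Fix $n$, and let $J_\lambda(\zeta)$ be the largest $q$ for which there are integers
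\begin{align*}
0\le k_1<l_1\le k_2<l_2\le\dots\le k_q<l_q<n\qquad\mbox{with all }D_\zeta(k_i,l_i)>\lambda .
\end{align*}

\begin{thm}
\label{thm:jump}
Let $\sigma$ be as in Section~\ref{subsec:circle} and let $n$ be a power of two. Then
\begin{align}
\label{eqn:jump}
\J(\lambda):=\int_{\mathbb T}J_\lambda(\zeta)\,|d\zeta|&\le C\lambda^{-2}\E_n\qquad(0<\lambda\le1),\\
\label{eqn:envelope}
\int_{\mathbb T}\max_{k<n}|\varphi_k|^2\,d\sigma&\le\tfrac32+C\E_n .
\end{align}
\end{thm}

\noindent{\bf Remark.} By monotone convergence both bounds hold with $n=\infty$. If $\E_\infty<\infty$, it follows that for Lebesgue almost every $\zeta$ the transfer matrices are bounded and $|\varphi_k(\zeta)|$ converges. Nothing is asserted about the argument of $\varphi_k$. If $\alpha_k=tc_k$ and $t\to0$, then $D_\zeta(k,l)/t\to|\sum_{k\le i<l}c_i\zeta^i|$. Thus (\ref{eqn:jump}) contains the weak $L^2$ form of Carleson's theorem, which our proof does not use.

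\section{Examples}
\label{sec:examples}

\subsection{Rough and Data-driven Distributions}

Since $\int f_0\log f_0=\log(2/\pi)$, the bound $f\ge c$ gives $H\le\log(2/(\pi c))$. This covers every histogram on $[-1,1]$ with heights at least $c$, with one bound for all numbers of bins. Next, let $\nu'$ be any distribution on $[-1,1]$, such as an empirical one, and mix it with a uniform component of weight $t\in(0,1]$. Then $H\le\log(4/(\pi t))$, so that
\begin{align*}
\mu_\star\le C\left(1+\log(1/t)\right)
\end{align*}
at every order, whatever $\nu'$ is. Densities may also vanish. For instance, $H$ is finite if $f\ge c\exp(-|\xi|^{-b})$ with $b<1$.

\subsection{Comparison of the Sampling Schemes}

Let $\nu$, $u$ and $v$ be as in Theorem~\ref{thm:separation}, and let $\bm c$ hold the coefficients of $v$. Under coherence-optimal sampling,
\begin{align*}
\mathbb E\|\bm W\bm u-\bm W\bm\Psi\bm c\|_2^2=N\|u-v\|_{L^2(\nu)}^2 .
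\end{align*}
By Markov's inequality, $\bm c$ is feasible for (\ref{eqn:bp}) with $\eta=10\|u-v\|_{L^2(\nu)}$ with probability at least $0.99$. Theorems~\ref{thm:FR} and~\ref{thm:main} then give a relative error $O(1/p)$ from $O(\log^7p)$ samples.

\section{Proofs}
\label{sec:proofs}

We view the transfer matrices at $\zeta$ as a path in the hyperbolic plane. We first construct a list of index intervals, of average length $O(\J(\lambda))$, that meets every stretch of this path to within $2\lambda$. We then prove a Parseval inequality for the increments of the path along the list. The Cauchy--Schwarz inequality bounds $\J(5\lambda)$ by a multiple of the {\it square root} of $\J(\lambda)$, and this is enough to give (\ref{eqn:jump}). The same list gives (\ref{eqn:envelope}).

Throughout, $n=2^K$ and $\E:=\E_n$. The integers $0,\dots,n-1$ are called {\it sites}. A {\it dyadic interval} is a set of sites of the form $[i2^j,(i+1)2^j)$.

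\subsection{Key Hyperbolic Lemmas}

On $\mathbb D$ we use the metrics
\begin{align*}
\delta(w,w'):=\left|\frac{w-w'}{1-\bar ww'}\right|,\qquad\varrho:=\operatorname{artanh}\delta .
\end{align*}
Both are invariant under the automorphisms of $\mathbb D$, and $\varrho$ has length element $|dw|/(1-|w|^2)$. Let $g_\alpha(w):=(w+\alpha)/(1+\bar\alpha w)$. For $|z|\le1$, let $M^z_{k,l}$ be the fractional linear map with matrix $T_{k,l}(z)$, that is,
\begin{align*}
M^z_{l,l}(w)=w,\qquad M^z_{k,l}(w)=z\,g_{\alpha_k}\!\left(M^z_{k+1,l}(w)\right).
\end{align*}

For $\zeta\in\mathbb T$, the matrix $T_{k,l}(\zeta)$ is a unimodular multiple of a matrix in $SU(1,1)$. With $D=D_\zeta(k,l)$, its singular values are $e^{\pm D}$, its diagonal entries have modulus $\cosh D$, and its other entries have modulus $\sinh D$. Hence $M^\zeta_{k,l}$ is an automorphism of $\mathbb D$, and
\begin{align}
\label{eqn:path}
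D_\zeta(k,l)=\varrho\big(0,M^\zeta_{k,l}(0)\big)=\varrho(\gamma_k,\gamma_l),\qquad\gamma_k:=M^\zeta_{0,k}(0).
\end{align}
In particular, $D_\zeta$ satisfies the triangle inequality. By (\ref{eqn:szego}), for all $k$ and $l$,
\begin{align}
\label{eqn:ratio}
|\varphi_l(\zeta)|\le e^{D_\zeta(k,l)}|\varphi_k(\zeta)|.
\end{align}
For an interval $U$ of sites we write $\osc_\zeta U:=\max_{k,l\in U}D_\zeta(k,l)$.

\begin{lem}
\label{lem:stable}
Let $0<\lambda\le1$, and let $\zeta,\zeta'\in\mathbb T$ differ by an angle $\theta\le1/(2|U|)$. If $\osc_\zeta U\le\lambda$, then $\osc_{\zeta'}U\le2\lambda$.
\end{lem}

\begin{proof}
Fix $k<l$ in $U$. For $k\le i\le l$ put $w_i:=M^\zeta_{i,l}(0)$ and $w_i':=M^{\zeta'}_{i,l}(0)$. For $i<l$ and $y:=g_{\alpha_i}(w_{i+1})$, invariance gives
\begin{align*}
\varrho(w_i,w_i')\le\varrho(\zeta y,\zeta'y)+\varrho(w_{i+1},w_{i+1}').
\end{align*}
Since $\varrho(0,y)=D_\zeta(i,l)\le\lambda$, the circular arc from $\zeta y$ to $\zeta'y$ has length
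\begin{align*}
\frac{\theta|y|}{1-|y|^2}\le\frac\theta2\sinh(2\lambda)\le2\theta\lambda .
\end{align*}
Summing over $i$ yields $\varrho(w_k,w_k')\le2\theta\lambda|U|\le\lambda$. Therefore $D_{\zeta'}(k,l)\le2\lambda$.
\end{proof}

\begin{lem}
\label{lem:identity}
Let $k<l$ and $o,o'\in\mathbb D$, and define
\begin{align*}
e(z):=\log\left|\big(G_{-o}T_{k,l}(z)G_{o'}\big)_{22}\right|^2 .
\end{align*}
For $|z|\le1$ put $w_i:=M^z_{i,l}(o')$ and $y_i:=g_{\alpha_i}(w_{i+1})$, so that $w_i=zy_i$. Then $e$ is harmonic near the closed disk, and
\begin{align}
\label{eqn:identity}
e(z)&=\sum_{i=k}^{l-1}\log\frac{1-|w_i|^2}{1-|y_i|^2}+\log\frac1{1-\delta(o,w_k)^2}\\
\label{eqn:lower}
&\ge(1-|z|)\sum_{i=k}^{l-1}|w_i|^2+\delta(o,w_k)^2 .
\end{align}
\end{lem}

\begin{proof}
For $w\in\mathbb D$ let $\bm v(w):=(1-|w|^2)^{-1/2}(w,1)^T$. The second column of $G_{o'}$ is $\bm v(o')$. The identity
\begin{align*}
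1-|g_\alpha(w)|^2=\frac{(1-|\alpha|^2)(1-|w|^2)}{|1+\bar\alpha w|^2}
\end{align*}
shows that $G_\alpha\bm v(w)$ is a unimodular multiple of $\bm v(g_\alpha(w))$. Also,
\begin{align*}
Z\bm v(y)=\left(\frac{1-|zy|^2}{1-|y|^2}\right)^{1/2}\bm v(zy).
\end{align*}
Applying the factors from right to left, and using $|g_{-o}(w_k)|=\delta(o,w_k)$, gives (\ref{eqn:identity}).

The function $-\log(1-t)$ has derivative at least $1$ on $[0,1)$, and $|y_i|^2-|w_i|^2\ge(1-|z|)|w_i|^2$. This gives (\ref{eqn:lower}). In particular, the polynomial defining $e$ has modulus at least $1$ on the closed disk, so $e$ is harmonic near it.
\end{proof}

\subsection{Key Covering Lemma}

A {\it tile} is a pair $(I,\omega)$, where $\omega$ is a dyadic interval with $|\omega|<n$ and $I$ is an arc with $|I|=1/(32|\omega|)$.

\begin{lem}
\label{lem:cover}
For $0<\lambda\le1$ there is a finite family $\mathcal T$ of tiles with the following properties.
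\begin{enumerate}
\item $\sum_{(I,\omega)\in\mathcal T}|I|\le4\J(\lambda)$.
\item If $(I,\omega)\in\mathcal T$ and $\zeta\in I$, then $\osc_\zeta\omega\le2\lambda$.
\item For every $\zeta\in\mathbb T$, the sites can be partitioned into intervals $V$, called blocks, with $\osc_\zeta V\le2\lambda$. If there is more than one block, then each block contains the interval $\omega$ of a tile $(I,\omega)\in\mathcal T$ with $\zeta\in I$.
\end{enumerate}
\end{lem}

\begin{proof}
For $j=0:K$, divide $\mathbb T$ into $2^{j+4}$ equal half-open arcs of {\it level} $j$, with each level refining the previous one. To each arc $I$ of level $j$ we assign a partition of the sites into blocks. Each block will lie in a dyadic interval of length $2^j$ and have oscillation at most $2\lambda$ at all points of $I$.

At level $0$ the blocks are single sites. For an arc $I$ of level $j\ge1$, start from the partition of its parent arc. For each dyadic interval of length $2^j$, let $U$ be the union of the two blocks that meet at its midpoint.
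\begin{itemize}
\item If $\osc_\zeta U\le2\lambda$ for all $\zeta\in I$, merge the two blocks.
\item Otherwise, call the midpoint a {\it break}. For each half $\omega$ of the dyadic interval that is a single block, put $(I,\omega)$ into $\mathcal T$.
\end{itemize}
These pairs are tiles and satisfy the second point. The partition for $\zeta$ is that of the level $K$ arc containing $\zeta$. Its blocks are separated exactly by the breaks made on arcs that contain $\zeta$. Let $r(\zeta)$ be the number of these breaks.

Suppose that a break is made on an arc $I$ of level $j$. The angle of $I$ is $2\pi2^{-j-4}\le1/(2|U|)$, and the oscillation of $U$ exceeds $2\lambda$ somewhere on $I$. By Lemma~\ref{lem:stable}, $\osc_\zeta U>\lambda$ for {\it every} $\zeta\in I$. Blocks only grow, so $U$ lies in the union of the two final blocks next to the break. The first, third, fifth, \dots\ breaks from the left therefore have disjoint sets $U$, and $r(\zeta)\le2J_\lambda(\zeta)$. Each break produces at most two tiles, so
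\begin{align*}
\sum_{\mathcal T}|I|\le2\int r(\zeta)\,|d\zeta|\le4\J(\lambda).
\end{align*}

For the third point, let $V=[m,m')\ne[0,n)$ be a block for $\zeta$. Let $2^j$ be the largest power of two dividing both $m$ and $m'$. Then $2^j\le m'-m<n$, and one of the endpoints is an odd multiple of $2^j$. This endpoint is a break made at level $j+1$. The dyadic interval $\omega$ of length $2^j$ adjacent to it on the side of $V$ lies in $V$. It has no break inside, so it was a single block when the break was made. Hence its tile was put into $\mathcal T$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:jump}: The Jump Inequality}

Fix $0<\lambda\le1$ and the family $\mathcal T$ of Lemma~\ref{lem:cover}. We will show that
\begin{align}
\label{eqn:self}
\lambda\J(5\lambda)\le C\sqrt{\E\,\J(\lambda)}.
\end{align}

\noindent{\bf Step 1: Random selection of intervals.} Run a planar Brownian motion from $0$. For $j=0:K-1$, let $z_j$ be the point where it first reaches the radius $r_j:=1-2^{-j}/64$. Let $\zeta$ be the point where it first reaches $\mathbb T$. The points $z_j/r_j$ and $\zeta$ are uniform on $\mathbb T$. Given $\zeta$, the angle $\theta\in(-\pi,\pi]$ from $\zeta$ to $z_j/r_j$ has the Poisson density
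\begin{align*}
\frac1{2\pi}\,\frac{1-r_j^2}{(1-r_j)^2+4r_j\sin^2(\theta/2)}\le\frac{\pi(1-r_j)}{2\theta^2}.
\end{align*}
Call a tile $(I,\omega)\in\mathcal T$ with $|\omega|=2^j$ {\it visited} if $z_j/r_j$ lies in the arc with the same center as $I$ and three times its length. This has probability $3|I|$. For $\zeta\in I$,
\begin{align}
\label{eqn:visit}
\mathbb P\big((I,\omega)\mbox{ is not visited}\mid\zeta\big)\le\frac{\pi(1-r_j)}{2\pi|I|}=\frac14 .
\end{align}

At time $j$, we {\it select} each interval $\omega$ of length $2^j$ that belongs to a visited tile and contains no interval selected earlier. This decision depends only on $z_0,\dots,z_j$. Since the intervals are dyadic, the selected ones are disjoint. The interval of every visited tile contains a selected interval. The number $Q$ of selected intervals satisfies
\begin{align}
\label{eqn:count}
\mathbb EQ\le3\sum_{\mathcal T}|I|\le12\J(\lambda).
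\end{align}

\noindent{\bf Step 2: Nodes.} We maintain a growing set of integers in $[0,n]$, called {\it nodes}. Each node $k$ carries a point $o_k\in\mathbb D$ that is never changed. Initially the nodes are $0$ and $n$, with $o_0=o_n=0$. For consecutive nodes $k<l$, let $e_{k,l}$ be the function of Lemma~\ref{lem:identity} with $o=o_k$ and $o'=o_l$. At $z=0$ the initial pair has $w_i=0$ and $y_i=\alpha_i$, so $e_{0,n}(0)=\E$.

To {\it insert} an integer $i$ at time $j$, we do nothing if $i$ is already a node. Otherwise $i$ lies between consecutive nodes $k<l$, and we make it a node with
\begin{align*}
o_i:=M^{z_j}_{i,l}(o_l).
\end{align*}
At $z=z_j$, the points $w$ and $y$ in (\ref{eqn:identity}) for the pairs $(k,i)$ and $(i,l)$ are those for the pair $(k,l)$. The last term of (\ref{eqn:identity}) vanishes for $(i,l)$. Thus
\begin{align}
\label{eqn:split}
e_{k,l}(z_j)=e_{k,i}(z_j)+e_{i,l}(z_j).
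\end{align}

At time $j$ we treat the newly selected intervals $\omega=[m,m')$ from left to right. We first insert $m$ and $m'$. These are then consecutive nodes, because every other node is $0$, $n$, or a site or endpoint of a selected interval disjoint from $\omega$. Put
\begin{align*}
X_\omega:=e_{m,m'}(z_j),\qquad w_i:=M^{z_j}_{i,m'}(o_{m'}).
\end{align*}
Let $k(\omega)$ be the first site of $\omega$ that minimizes $|w_i|$. We insert it and call it {\it marked}. By (\ref{eqn:lower}) and $(1-r_j)|\omega|=1/64$,
\begin{align*}
X_\omega\ge\tfrac1{64}|w_{k(\omega)}|^2+\delta(o_m,w_m)^2 .
\end{align*}
If $k(\omega)>m$, then $o_{k(\omega)}=w_{k(\omega)}$. If $k(\omega)=m$, then $|o_m|\le|w_m|+\delta(o_m,w_m)$. In both cases
\begin{align}
\label{eqn:marked}
|o_{k(\omega)}|^2\le128X_\omega .
\end{align}

\noindent{\bf Step 3: A Parseval inequality.} Consider the sum of $e_{k,l}$ over consecutive nodes, evaluated at the current point of the sequence $0,z_0,\dots,z_{K-1},\zeta$. Insertions do not change it, by (\ref{eqn:split}). Moving to the next point preserves its conditional expectation, because the functions $e_{k,l}$ are harmonic, non-negative and determined by the past. Hence, for the final set of nodes,
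\begin{align}
\label{eqn:parseval}
\mathbb E\sum_{(k,l)}e_{k,l}(\zeta)=\E,
\end{align}
where $(k,l)$ runs over consecutive pairs.

By the same argument, $X_\omega$ is the conditional expectation, at the time when $\omega=[m,m')$ is selected, of the part of this final sum with $m\le k<l\le m'$. These parts are disjoint for different selected intervals, so $\mathbb E\sum_\omega X_\omega\le\E$.

Put $O_k:=M^\zeta_{0,k}(o_k)$. By invariance, $\delta(O_k,\gamma_k)=|o_k|$ and $\delta(O_k,O_l)=\delta(o_k,M^\zeta_{k,l}(o_l))$. From (\ref{eqn:lower}), (\ref{eqn:marked}) and (\ref{eqn:parseval}) we obtain
\begin{align}
\label{eqn:bessel}
\mathbb E\sum_{(k,l)}\delta(O_k,O_l)^2\le\E,\qquad\mathbb E\sum_\omega|o_{k(\omega)}|^2\le128\E .
\end{align}
Define $S:=0$ if $Q=0$, and otherwise
\begin{align*}
S:=\sum_{(k,l)}\delta(O_k,O_l)+2\sum_\omega|o_{k(\omega)}| .
\end{align*}
The first sum has at most $3Q+1\le4Q$ terms, and the second has $Q$. The Cauchy--Schwarz inequality, (\ref{eqn:count}) and (\ref{eqn:bessel}) give
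\begin{align}
\label{eqn:Supper}
\mathbb ES\le\big(2+2\sqrt{128}\big)\sqrt{\E\,\mathbb EQ}\le C\sqrt{\E\,\J(\lambda)}.
\end{align}

\noindent{\bf Step 4: Large jumps contribute to $S$.} Condition on $\zeta$, and suppose that $q:=J_{5\lambda}(\zeta)\ge1$. Fix pairs $(k_i,l_i)$, $i=1:q$, as in the definition of $J_{5\lambda}$. Blocks have oscillation at most $2\lambda$, so $k_i$ and $l_i$ lie in different blocks. For each block, fix a tile as in the third point of Lemma~\ref{lem:cover}. All these choices depend only on $\zeta$.

Call $i$ {\it good} if the tiles of the blocks of $k_i$ and $l_i$ are both visited. By (\ref{eqn:visit}), this has conditional probability at least $1/2$. If $i$ is good, both blocks contain marked sites. Let $k_i'<l_i'$ be the leftmost marked sites of the two blocks. Then
\begin{align*}
D_\zeta(k_i',l_i')>5\lambda-2\lambda-2\lambda=\lambda,
\end{align*}
and (\ref{eqn:path}) gives
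\begin{align*}
\tanh\lambda\le\delta(\gamma_{k_i'},\gamma_{l_i'})\le|o_{k_i'}|+|o_{l_i'}|+\sum_{\substack{(k,l)\\k_i'\le k<l\le l_i'}}\delta(O_k,O_l).
\end{align*}
If $i_1<i_2$ are good, then $l_{i_1}'\le k_{i_2}'$. When we sum over good $i$, each consecutive pair of nodes is therefore used at most once, and each marked site at most twice. Since $\tanh\lambda\ge3\lambda/4$,
\begin{align*}
\mathbb E[S\mid\zeta]\ge\tfrac38\lambda J_{5\lambda}(\zeta).
\end{align*}
Together with (\ref{eqn:Supper}), this proves (\ref{eqn:self}).

\medskip
\noindent{\bf Step 5: Conclusion.} Let $A:=\sup_{0<\lambda\le1}\lambda^2\J(\lambda)$. It is finite because $J_\lambda\le n$. Applying (\ref{eqn:self}) with $\lambda/5$ in place of $\lambda$ gives, for $0<\lambda\le1$,
\begin{align*}
\lambda^2\J(\lambda)\le25C\sqrt{\E\,(\lambda/5)^2\J(\lambda/5)}\le25C\sqrt{\E A}.
\end{align*}
Thus $A\le(25C)^2\E$, which is (\ref{eqn:jump}).\qed

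\subsection{Proof of Theorem~\ref{thm:jump}: The Envelope}

Take $\mathcal T$ from Lemma~\ref{lem:cover} with $\lambda=1/10$. The next lemma converts $\sigma$-integrals into arc lengths. It is a finite version of the familiar principle that bounded transfer matrices force a bounded spectral density.

\begin{lem}
\label{lem:mass}
If $(I,\omega)\in\mathcal T$ and $m$ is the first site of $\omega$, then $\int_I|\varphi_m|^2\,d\sigma\le288|I|$.
\end{lem}

\begin{proof}
Fix $\zeta_0\in I$. For $\zeta\in I$ and $k\in\omega$, replacing one factor at a time gives
\begin{align*}
T_{m,k}(\zeta)-T_{m,k}(\zeta_0)=\sum_{i=m}^{k-1}T_{m,i}(\zeta)\begin{pmatrix}\zeta/\zeta_0-1&0\\0&0\end{pmatrix}T_{i,k}(\zeta_0).
\end{align*}
By the second point of Lemma~\ref{lem:cover}, this has norm at most $2\pi|I||\omega|e^{0.4}\le0.3$.

Let $(t_k,t_k')^T$ be the first column of $T_{m,k}(\zeta_0)$. Then $|t_k|-|t_k'|=e^{-D_{\zeta_0}(m,k)}\ge e^{-0.2}$. With $c_k:=|t_k|/t_k$, (\ref{eqn:szego}) shows that on $I$,
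\begin{align*}
\big|c_k\varphi_k-|t_k|\varphi_m\big|\le\big(|t_k'|+0.3\sqrt2\big)|\varphi_m| .
\end{align*}
The polynomial $F:=\sum_{k\in\omega}c_k\varphi_k$ therefore satisfies, on $I$,
\begin{align*}
|F|\ge\big(e^{-0.2}-0.3\sqrt2\big)|\omega||\varphi_m|\ge\tfrac13|\omega||\varphi_m| .
\end{align*}
By orthonormality $\int|F|^2\,d\sigma=|\omega|$. Hence $\int_I|\varphi_m|^2\,d\sigma\le9/|\omega|=288|I|$.
\end{proof}

By (\ref{eqn:ratio}), the third point of Lemma~\ref{lem:cover} and $\varphi_0=1$,
\begin{align*}
\max_{k<n}|\varphi_k(\zeta)|^2\le e^{0.4}\Big(1+\sum_{(I,\omega)\in\mathcal T}\bm1_I(\zeta)\,|\varphi_{\min\omega}(\zeta)|^2\Big).
\end{align*}
This holds at every $\zeta$, so we may integrate it against $\sigma$, including the singular part. As $e^{0.4}<3/2$, Lemma~\ref{lem:mass} bounds the integral by $\frac32(1+1152\,\J(1/10))$. Now (\ref{eqn:envelope}) follows from (\ref{eqn:jump}).\qed

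\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:recovery}}

Let $n$ be the power of two with $2p<n\le4p$. By (\ref{eqn:compare}) and (\ref{eqn:envelope}),
\begin{align*}
\int\max_{k\le p}\psi_k^2\,d\nu\le3+C\E_n .
\end{align*}
We have $\E_n\le\E_{4p+1}\le H_p(\nu)$ by (\ref{eqn:leading}), which gives the second bound in (\ref{eqn:main}). We also have $\E_n\le H(\nu)$, and letting $p\to\infty$ gives the first.

In $d$ variables, $B$ is at most the product of the univariate envelopes, so $\mu_\star\le(3+CH)^d$. For the other bound, note that $\|G_\alpha\|\le2(1-|\alpha|^2)^{-1/2}$. Hence $|\varphi_k|\le2^ke^{H/2}$ on $\mathbb T$, and (\ref{eqn:compare}) gives
\begin{align*}
\psi_k^2\le2\cdot16^ke^H\le(32e^H)^k\qquad\mbox{on }[-1,1],\quad k\ge1 .
\end{align*}
Thus $B^2\le(32e^H)^p$. The recovery statement follows from Theorem~\ref{thm:CP}.\qed

\subsection{Proof of Theorem~\ref{thm:sharp}}
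\label{subsec:sharp}

Suppose that coefficients in (\ref{eqn:recurrence}) satisfy $a_k+|b_k|+a_{k+1}\le1$ for all $k$. Their Jacobi matrix then has norm at most $1$, so by Favard's theorem they define a distribution on $[-1,1]$. Take
\begin{align*}
b_k=\frac k{4q}\quad(0\le k<q),\qquad a_k=\frac1{16q}\quad(1\le k\le q),
\end{align*}
and $b_k=0$, $a_k=1/2$ for larger indices. The bound on $H(\nu)$ follows from (\ref{eqn:leading}).

For $k<q$, the probability measure $\psi_k^2\,d\nu$ has mean $b_k$ and variance $a_k^2+a_{k+1}^2\le1/(128q^2)$. By Chebyshev's inequality it gives mass at least $1/2$ to $\{|\xi-b_k|<1/(8q)\}$. These $q$ sets are disjoint, which proves the theorem.\qed

\section{Conclusions}
\label{sec:conc}

Coherence-optimal sampling has a coherence bounded independently of the order for all independent inputs in the Szeg\H{o} class. The recovery guarantees known for Legendre expansions therefore hold, with different constants, for rough, vanishing and data-driven input distributions of finite entropy. Standard, Chebyshev and Christoffel sampling have no such guarantee on this class.

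The absolute constant from our proof is large, and we have not tried to reduce it. Unbounded inputs are not treated. Supports with gaps have $H=\infty$, and for them only the second bound in (\ref{eqn:main}) applies.

\section*{Appendix A: Proof of Theorem~\ref{thm:separation}}

\noindent{\bf The distribution.} We use integers $\ell_1\ge20$ and $\ell_j\ge2\ell_{j-1}$, with one further growth condition imposed below. Put $n_j:=2^{\ell_j}$, $L_j:=\ell_j^3$ and $\tau_j:=\ell_j^{-2}$. Let all $b_k$ be zero, let
\begin{align*}
a_{n_j+i}=a_{n_j+1-i}=\tfrac12\big(1+(-1)^i\tau_j\big),\qquad i=1:2L_j+1,
\end{align*}
and let $a_k=1/2$ for all other $k\ge1$. Since $a_k+a_{k+1}\le1$, this defines a distribution $\nu$ on $[-1,1]$, as in Section~\ref{subsec:sharp}. The partial sums of $\log(1/(2a_k))$ are at most $C\sum_j(L_j\tau_j^2+\tau_j)\le C$. Hence $H(\nu)<\infty$ by (\ref{eqn:leading}).

\medskip
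\noindent{\bf The function.} Fix $j\ge2$ and drop the subscript. Set $p:=2n$ and $t:=(1-\tau)/(1+\tau)\le e^{-2\tau}$, and define
\begin{align*}
v:=\sum_{|i|\le L}(-t)^{|i|}\psi_{n+2i},\qquad R:=[-1/n,1/n],\qquad u:=v\bm1_R .
\end{align*}
The expansion $v$ has $2L+1\le C\log^3p$ terms. When (\ref{eqn:recurrence}) is applied to $\xi v$, all but two terms cancel:
\begin{align*}
\xi v=\tfrac12(1-\tau)(-t)^L\big(\psi_{n+2L+1}+\psi_{n-2L-1}\big).
\end{align*}
In $L^2(\nu)$ we thus have $\|u-v\|\le n\|\xi v\|\le ne^{-2\ell}\le1/(4n)$. Since $\|v\|\ge1$, we get $\|u\|\ge1/2$, and the first point follows.

For the second point, it suffices to show that each scheme gives $R$ probability at most $C\ell^4/n$. For Chebyshev sampling this is immediate.

\medskip
\noindent{\bf Christoffel sampling.} Let $\bm A$ be the Jacobi matrix of $\nu$ and let $\epsilon:=1/n$. Since $\bm1_R(\xi)\le2\epsilon\operatorname{Im}(\xi-\mathrm i\epsilon)^{-1}$,
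\begin{align}
\label{eqn:trace}
\int_R\sum_{k\le p}\psi_k^2\,d\nu\le2\epsilon\operatorname{Im}\sum_{k\le p}\big((\bm A-\mathrm i\epsilon)^{-1}\big)_{kk}.
\end{align}
Modify $\bm A$ by setting $a_k=1/2$ for $1\le k\le p$ and $a_{p+1}=0$. The resolvent changes by an operator of rank at most $C\ell^3$ and norm at most $2/\epsilon$. The right side of (\ref{eqn:trace}) therefore changes by at most $C\ell^3$. After the modification it equals
\begin{align*}
\sum_{k=1}^{p+1}\frac{2\epsilon^2}{\cos^2(\pi k/(p+2))+\epsilon^2}\le C .
\end{align*}
So the left side of (\ref{eqn:trace}) is at most $C\ell^3$, and Christoffel sampling gives $R$ probability at most $C\ell^3/n$.

\medskip
\noindent{\bf Standard sampling.} Let $m:=2n_{j-1}\le n/4$. Consecutive orthogonal polynomials have no common zero, so
\begin{align*}
c_j:=\min_{[-1,1]}\big(\psi_m^2+\psi_{m-1}^2\big)>0 .
\end{align*}
This number depends only on $\ell_1,\dots,\ell_{j-1}$, and our further growth condition is $\ell_j\ge1/c_j$.

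For $m\le k\le n/2$ the recurrence reads $\psi_{k+1}=2\xi\psi_k-\psi_{k-1}$. On $R$, each such step reduces the norm of $(\psi_k,\psi_{k-1})$ by a factor of at most $1+2/n$. Hence $\psi_k^2+\psi_{k-1}^2\ge e^{-2}/\ell$ on $R$ for these $k$, and $\sum_{k\le p}\psi_k^2\ge n/(C\ell)$ on $R$. The bound on (\ref{eqn:trace}) now gives $\nu(R)\le C\ell^4/n$.\qed

\end{document}
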